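\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb A}\newcommand{\B}{\mb B}\newcommand{\M}{\mb M}
\newcommand{\X}{\mb X}\newcommand{\Y}{\mb Y}\newcommand{\Z}{\mb Z}
\newcommand{\HH}{\mb H}\newcommand{\I}{\mb I}\newcommand{\N}{\mb N}
\newcommand{\D}{\mb D}\newcommand{\K}{\mb K}\newcommand{\PP}{\mb P}
\newcommand{\sa}{\mb a}\newcommand{\x}{\mb x}\newcommand{\y}{\mb y}
\newcommand{\bth}{\bm\theta}\newcommand{\bph}{\bm\phi}\newcommand{\bPi}{\bm\Pi}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathrm O}\newcommand{\tO}{\widetilde{\mathrm O}}
\newcommand{\nnz}{\mathrm{nnz}}\newcommand{\im}{\operatorname{Im}}
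\newcommand{\tr}{\operatorname{tr}}\newcommand{\Det}{\operatorname{Det}}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimal-Size Online Spectral Approximation\\ in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the running time of online row sampling.
Gohda and Kakimura showed that, if the rows of an $n\times d$ matrix $\A$ arrive in random order, then a $(1\pm\epsilon)$-spectral approximation with $\OO(d\epsilon^{-2}\log n\log d)$ rows can be built in $\OO(\nnz(\A)\log n)+\tO(d^\omega)$ time.
The optimal size is smaller by a factor of $\log d$, but the algorithms known to attain it spend at least $d^2$ operations on every row they keep.
We attain the optimal size $\OO(d\epsilon^{-2}\log n)$, with high probability, in $\OO(\nnz(\A)+(d^\omega+d^2\epsilon^{-2})^{1+\gamma})$ time for any constant $\gamma>0$.
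The working memory is $\OO(d+\mathrm{polylog}\,n)$ rows.
Moreover, the algorithm does not need a random order: the same bounds hold for every fixed stream whose online leverage scores sum to $\OO(d\log n)$.
\end{abstract}

\section{Introduction}

A \emph{spectral sparsifier} of a graph is a reweighted subgraph with nearly the same Laplacian quadratic form.
The notion is due to Spielman and Teng~\cite{ST04}, and it extends from incidence matrices to arbitrary matrices.
Given $\A\in\R^{n\times d}$, we call $\widetilde\A$ a \emph{$(1\pm\epsilon)$-spectral approximation for $\A$} if
\[
(1-\epsilon)\A^\top\A\preceq\widetilde\A^\top\widetilde\A\preceq(1+\epsilon)\A^\top\A .
\]
The rows of $\widetilde\A$ will always be rescaled rows of $\A$, and their number is the \emph{approximation size}.
Independent sampling by leverage scores gives size $\OO(d\epsilon^{-2}\log d)$~\cite{SS11} and has input-sparsity implementations~\cite{LMP13,CLM15}.
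The barrier method of Batson, Spielman and Srivastava~\cite{BSS12} gives size $\OO(d\epsilon^{-2})$.
It is harder to make fast, because it has to follow the error of its own sample.

\subsection{Our Results}

In the \emph{online setting} of Cohen, Musco and Pachocki~\cite{CMP16}, the rows $\sa_1^\top,\dots,\sa_n^\top$ are revealed in turn.
Each must be discarded, or kept with its final weight, before the next is seen.
In the \emph{online random order setting}, the stream is a uniformly random permutation of an arbitrary family of rows.

Gohda and Kakimura~\cite{GK19} obtained two incomparable results for random order.
Their main theorem~\cite[Theorem 1.3]{GK19} gives size $\OO(d\epsilon^{-2}\log n\log d)$ in time $\OO(\nnz(\A)\log n+(d^\omega+d^2\log n)\log^2n\log d)$, with a working memory of $\OO(d\log n\log d)$ rows.
Their version of the online barrier method of~\cite{CMP16} gives expected size $\OO(d\epsilon^{-2}\log n)$, which they prove optimal, but it takes $\OO(nd^2)$ time.
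We give one algorithm that is both fast and of optimal size, and that works in any order.

To state the bounds, let $\A_i$ consist of the first $i$ rows, and put
\[
\M_i=\A_i^\top\A_i,\qquad \tau_i=\sa_i^\top\M_i^+\sa_i,\qquad T=\sum_{i=1}^n\tau_i,\qquad W=(T+d)\,d^{\omega-1}.
\]
The $\tau_i$ are the \emph{online leverage scores}.
Here $\omega\in(2,3]$ is any constant such that $d\times d$ matrices can be multiplied in $\OO(d^\omega)$ time and $\OO(d^2)$ space.

We assume that $n\ge d\ge2$, that $n$ is known (a polynomial upper bound suffices), and that the rows are nonzero and do not depend on the coins of the algorithm.
Time counts exact operations on reals, including square roots and uniform or Gaussian samples.
A \emph{row} of working memory is $d$ reals, and the output is never read back.
\emph{With high probability} means with probability at least $1-n^{-c}$ for any prescribed constant $c$.
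The notation $\tO$ hides powers of $\log n$.

\paragraph{Online setting.}
Our main result holds for every order of the rows.

\begin{theorem}\label{thm:online}
Fix a constant $\gamma>0$.
There is an online algorithm that, for every $\A\in\R^{n\times d}$ and $\epsilon\in(0,1/2]$, satisfies the following with high probability.
\begin{enumerate}
\item[\rm(i)] For every $t$, its output after $t$ rows is a $(1\pm\epsilon)$-spectral approximation for $\A_t$.
\item[\rm(ii)] The approximation size is $\OO(\epsilon^{-2}(T+\log n))$.
\item[\rm(iii)] The running time is $\OO\bigl(\nnz(\A)+(W+\epsilon^{-2}Td)^{1+\gamma}\bigr)$.
It is also $\tO(\nnz(\A))+\OO(W^{1+\gamma})$, whatever the value of $\epsilon$.
\item[\rm(iv)] The working memory is $\OO(d+\mathrm{polylog}\,n)$ rows.
\end{enumerate}
\end{theorem}

If $\A$ has rank $r$, then $T=\OO(r\log\mu(\A)+r)$, where $\mu(\A)$ is $\|\A\|^2$ divided by the least nonzero eigenvalue of any $\M_i$~\cite[Appendix A.1]{GK19}.
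For polynomially bounded integer entries, $T=\OO(d\log n)$~\cite{WY22}.
The algorithm needs no estimate of $T$, $r$ or $\mu(\A)$.

\paragraph{Online random order setting.}
We use the random order only to bound $T$.

\begin{theorem}\label{thm:random}
Fix a constant $\gamma>0$.
Let $\epsilon\in(0,1/2]$, and let the rows of a matrix $\A\in\R^{n\times d}$ of rank $r$ arrive in random order.
There is an online algorithm that, with high probability, maintains a $(1\pm\epsilon)$-spectral approximation for every prefix, keeps $\OO(r\epsilon^{-2}\log(en/r))$ rows, and runs in time
\[
\OO\bigl(\nnz(\A)+(d^\omega+d^2\epsilon^{-2})^{1+\gamma}\bigr).
\]
The time is also $\tO(\nnz(\A))+\OO(d^{\omega(1+\gamma)})$, and the working memory is $\OO(d+\mathrm{polylog}\,n)$ rows.
\end{theorem}

The size matches the lower bound $\Omega(d\epsilon^{-2}\log n)$ of~\cite[Theorem 1.4]{GK19}.
That bound concerns algorithms that are correct on every prefix.
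It applies, for example, when $\epsilon^2d$ is large and $n$ is a large power of $d$.
Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Order & Size & Time\\
\midrule
Online barrier method \cite{CMP16,GK19} & any & $d\epsilon^{-2}\log n$ (expected) & $nd^2$\\
Online sampling \cite{CMP16,JPW23} & any & $\tO(d\epsilon^{-2})$ & $\nnz(\A)\log n+d^3\mathrm{poly}(\epsilon^{-1},\log n)$\\
\cite[Theorem 1.3]{GK19} & random & $d\epsilon^{-2}\log n\log d$ & $\nnz(\A)\log n+\tO(d^\omega)$\\
This paper & any & $d\epsilon^{-2}\log n$ & $\nnz(\A)+(d^\omega+d^2\epsilon^{-2})^{1+\gamma}$\\
\bottomrule
\end{tabular}
\caption{Bounds, up to constant factors, for streams with $T=\OO(d\log n)$.}\label{tab}
\end{table}

The comparison of running times with~\cite{GK19} needs two qualifications.
First, we pay an arbitrarily small $\gamma$ in the exponent, and the constant in the size is $\OO(1/\gamma)$.
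This loss can be absorbed into $\omega$ whenever $\omega$ is strictly above the matrix multiplication exponent.
Second, the term $d^2\epsilon^{-2}$, which is essentially the cost of writing a dense output, is dominated by $d^\omega$ only for $\epsilon\ge d^{1-\omega/2}$.
When this term dominates the whole bound, we fall back on the second time bound, where $\nnz(\A)$ carries a higher power of $\log n$ than in~\cite{GK19}.

\paragraph{Outline of the proof.}
The fast algorithm of~\cite{GK19} uses one pseudo-inverse for a whole block of rows.
In an arbitrary order, such a matrix can become useless after a single row.
We replace it by a hierarchy of Gaussian sketches, where level $j$ is rebuilt from level $j+1$ after every $2^j$ updates.
This lets us thin the stream quickly to $\OO(\epsilon^{-2}T\log n)$ rows.
The main work is to remove the remaining logarithm, and we do so in two ways.

For $\epsilon\ge1/\mathrm{polylog}\,n$, we run the online barrier method on top of the hierarchy.
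Its matrices receive negative updates, which can magnify earlier sketching errors.
We show that constant oversampling keeps the sample far enough from the barriers to control this effect.

For smaller $\epsilon$, that approach costs $\epsilon^{-2}Td^{\omega-1}$, as does merely forming the Gram matrix of the output by square matrix products.
Instead we sample independently, with no logarithmic oversampling, and correct the weights slightly by a linear function of the past sampling noise.
The hierarchy computes this function.
The correction makes the covariance of the error matrix small, so that a sharp matrix concentration inequality applies with no logarithmic loss.

\subsection{Related work}

Braverman \emph{et al.}~\cite{BDM20} derandomized the online barrier method at the cost of a logarithm in the size.
Jiang, Peng and Weinstein~\cite{JPW23} gave an input-sparsity implementation of online leverage score sampling, which updates a $d\times d$ inverse for every sampled row.
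Feeding its output to the barrier method gives the optimal size with an additive cost of $d^3\mathrm{poly}(\epsilon^{-1},\log n)$.
We know of no faster route to that size in the literature.
Goranci \emph{et al.}~\cite{GKP26} proved that online leverage score sampling tolerates adaptive streams, and implemented it in nearly linear time for graphs; their size has the extra logarithm.
We make no claim for adaptive streams.
Offline, fast constructions of optimal size are given in~\cite{LS15,LS17,Vau26}.

Our proofs borrow several ideas.
Estimating scores by random projections is from~\cite{SS11}, and screening rows with a constant number of projections is from~\cite{LMP13,CLM15}.
Rebuilding on a binary schedule goes back to~\cite{BS80}, and Storjohann and Yang~\cite{SY15} used fast matrix multiplication for online inversion.
A single level of our hierarchy resembles an ensemble Kalman filter~\cite{Eve94}.
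The sampling rule and the interpolating matrices in Section~\ref{sec:large} are those of~\cite{CMP16}.
We combine them with the high-power potentials of~\cite{ALO15,LS15} and the pseudo-determinants of~\cite{GK19}.
Section~\ref{sec:small} uses the ``be the leader'' argument~\cite{KV05} and linear feedback in the spirit of the self-balancing walk~\cite{ALS21}.
The plan of shrinking a covariance and then applying the inequalities of~\cite{BBvH23} is due to Bansal, Jiang and Meka~\cite{BJM23}, who used it for offline matrix discrepancy.

\subsection{Organization}

Section~\ref{sec:pre} introduces sketches and the concentration inequalities.
Section~\ref{sec:fast} builds the hierarchy and thins the stream.
Sections~\ref{sec:large} and~\ref{sec:small} treat large and small $\epsilon$.
Section~\ref{sec:main} derives Theorems~\ref{thm:online} and~\ref{thm:random}.
Appendix~\ref{app} proves the elementary properties of sketches.

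\section{Preliminaries}\label{sec:pre}

We write $L=\lceil\log_2n\rceil$.
The letter $C$ denotes sufficiently large constants, and $\delta>0$ is a small constant chosen in Section~\ref{sec:main}.
We may assume that $n$ exceeds a large constant, since otherwise we keep every row.
Note that $T\ge\tau_1=1$.

\subsection{Scores and Sketches}

For a fixed time $t$, the vectors $\mb v_i=\M_t^{+/2}\sa_i$ with $i\le t$ satisfy
\begin{equation}\label{eq:iso}
\|\mb v_i\|^2\le\tau_i,\qquad \sum_{i\le t}\mb v_i\mb v_i^\top\preceq\I .
\end{equation}
The rows $\sqrt{w_i}\,\sa_i^\top$ form a $(1\pm\epsilon)$-spectral approximation for $\A_t$ if $\|\sum_{i\le t}(w_i-1)\mb v_i\mb v_i^\top\|\le\epsilon$.

For a symmetric matrix $\HH$, define
\[
q_\HH(\sa)=\sup_{\x}\,\bigl(2\sa^\top\x-\x^\top\HH\x\bigr)\in[0,\infty].
\]
If $\HH$ is positive semidefinite (PSD), this equals $\sa^\top\HH^+\sa$ on $\im\HH$ and $\infty$ elsewhere.
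If $\HH$ is not PSD, it is infinite everywhere, even at $\mb0$.
Clearly $\HH\preceq\HH'$ implies $q_{\HH'}\le q_\HH$, and $q_{\alpha\HH}=q_\HH/\alpha$ for $\alpha>0$.
By~\cite[Lemma 2.6]{GK19}, with $q=q_{\M_{i-1}}(\sa_i)$ and $\infty/\infty=1$,
\begin{equation}\label{eq:tau}
\tau_i=\frac q{1+q},\qquad\text{and hence}\qquad \tau_i\le\min(1,q)\le2\tau_i .
\end{equation}

\begin{definition}[Sketch]
A \emph{sketch} is a pair $(\Z,\HH)$, where $\Z\in\R^{d\times s}$ and $\HH\in\R^{s\times s}$ is symmetric.
It is \emph{PSD} if $\HH$ is.
Its \emph{score} is $q(\sa)=q_\HH(\Z^\top\sa)$.
An \emph{update} with weight $w\in\R$ and vector $\mb b\in\R^d$ adds $w\Z^\top\mb b\mb b^\top\Z$ to $\HH$.
\end{definition}

In particular, the sketch $(\I,\X)$ has score $q_\X$.

\begin{lemma}\label{lem:sketch}
Let $(\Z,\HH)$ be a PSD sketch with score $q$.
\begin{enumerate}
\item[\rm(i)] After updates of weight $1$ with the rows of $\B$, the score of $\sa$ is $\min_\x\{q(\sa-\B^\top\x)+\|\x\|^2\}$.
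\item[\rm(ii)] Suppose that another PSD sketch has score at least $q$ on a subspace $U$.
This inequality on $U$ persists if both sketches receive the same updates, with vectors in $U$ and weights of any sign.
\item[\rm(iii)] In $\OO(s^\omega)$ time we can find an invertible $\mb R=(\mb R_1\ \mb R_2)$ with $\mb R^\top\HH\mb R=\diag(\I,\mb O)$, the blocks corresponding to $\mb R_1$ and $\mb R_2$.
Put $\PP=\Z\mb R_1$ and $\mb Q=\Z\mb R_2$.
Then $q(\sa)=\|\PP^\top\sa\|^2$ if $\mb Q^\top\sa=\mb0$, and $q(\sa)=\infty$ otherwise.
Moreover, $\HH\mb R_1\mb R_1^\top$ is the identity on $\im\HH$.
\end{enumerate}
\end{lemma}

\subsection{Concentration Inequalities}

Let $\xi_i\in[0,1]$ be an adapted sequence with conditional means $p_i$.
Then $\exp(\sum_{i\le t}(\xi_i-2p_i))$ is a supermartingale, so
\begin{equation}\label{eq:count}
\mathbb P\Bigl[\sum\xi_i>2\sum p_i+\lambda\Bigr]\le e^{-\lambda}.
\end{equation}
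We also use Hoeffding's inequality and the following three theorems.

\begin{theorem}[Matrix Freedman Inequality \cite{Tro11}]\label{thm:freedman}
Let $\Y_i$ be symmetric martingale differences of order $s$.
Suppose that $\|\Y_i\|\le R$ and $\|\sum\E_{i-1}\Y_i^2\|\le\sigma^2$ almost surely.
Then $\mathbb P[\|\sum\Y_i\|\ge u]\le2s\exp\bigl(-u^2/(2\sigma^2+2Ru/3)\bigr)$ for $u>0$.
\end{theorem}

\begin{theorem}[Gaussian Sketching \cite{CNW16}]\label{thm:gauss}
Let $\|\mb J\|\le1$ and $\|\mb J\|_F^2\le k$, where $k\ge1$, and let $\eta\in(0,1)$.
Let $\mb G$ have $s\ge C\eta^{-2}(k+\lambda)$ columns and independent $N(0,1/s)$ entries.
Then $\|\mb J^\top(\mb G\mb G^\top-\I)\mb J\|\le\eta$ with probability at least $1-e^{-\lambda}$.
\end{theorem}

\begin{theorem}[Sharp Matrix Concentration \cite{BvH24}]\label{thm:sharp}
Let $\Y$ be a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $R$.
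Suppose that $\|\E\Y^2\|\le\sigma^2$, and that the $d^2\times d^2$ covariance matrix of the entries of $\Y$ has norm at most $v^2$.
Then, with probability at least $1-2de^{-\lambda}$,
\[
\|\Y\|\le2\sigma+C\bigl(v^{1/2}\sigma^{1/2}(\log d)^{3/4}+v\lambda^{1/2}+R^{1/3}\sigma^{2/3}\lambda^{2/3}+R\lambda\bigr).
\]
\end{theorem}

The last statement is the sharp concentration theorem in Section 2.3.2 of~\cite{BvH24}, combined with the bounds $\|\Y_{\rm free}\|\le2\sigma$ and $\sigma_*\le v$ recorded in that paper.

\section{Fast row sampling in the online setting}\label{sec:fast}

\subsection{Algorithm}

Let $\eta\in(0,1/4]$.
To \emph{compress} a PSD sketch to width $s$, compute $\PP$ and $\mb Q$ by Lemma~\ref{lem:sketch}(iii).
Draw fresh matrices $\mb G_1,\mb G_2$ with $s$ columns and independent $N(0,1/s)$ entries, and return
\[
\Z'=\bigl(\sqrt{1+\eta}\,\PP\mb G_1\ \ \mb Q\mb G_2\bigr),\qquad \HH'=\diag(\I_s,\mb O_s).
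\]
The new score is $(1+\eta)\|\mb G_1^\top\PP^\top\sa\|^2$ if $\mb G_2^\top\mb Q^\top\sa=\mb0$, and $\infty$ otherwise.

A \emph{hierarchy} with parameter $\eta$ represents a matrix $\X$, initially zero, under updates $\X\leftarrow\X+w\mb b\mb b^\top$.
Put $S=\lceil C\eta^{-2}L\rceil$, and let $h\ge0$ be least with $2^hS\ge d$, so that $h\le L$.
There is one sketch at each level $0,\dots,h$, and level $h$ is $(\I,\X)$.
Every update is applied to every level.
After the $u$-th update, and initially for $u=0$, we go through $j=h-1,\dots,0$.
If $2^j$ divides $u$, we \emph{restart} level $j$, replacing it by a compression of level $j+1$ to width $2^jS$.
The hierarchy halts if it has to factor a sketch that is not PSD.
We write $q_j$ for the current score of level $j$.
A query for $\sa$ returns $q_0(\sa)$.

Algorithm~\ref{alg:filter} uses a hierarchy to implement the sampling scheme of~\cite{CMP16}.
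As in~\cite{GK19}, the scores come from a separate sample of constant accuracy.

\begin{algorithm}[ht]
\caption{$\mathsf{Filter}(\A,\epsilon)$}\label{alg:filter}
\begin{algorithmic}
\STATE Create a hierarchy with $\eta=1/(4L)$.
\FOR{each row $\sa_i$}
\STATE $\ell_i\leftarrow\min(1,2q_0(\sa_i))$,\quad $p_i\leftarrow\min(1,C\epsilon^{-2}L\ell_i)$,\quad $p_i'\leftarrow\min(1,4CL\ell_i)$.
\STATE Draw $\zeta_i$ uniformly from $[0,1]$.
\STATE If $\zeta_i\le p_i$, output $\sa_i^\top/\sqrt{p_i}$.
\STATE If $\zeta_i\le p_i'$, update the hierarchy with weight $1/p_i'$ and vector $\sa_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}\label{lem:cost}
A hierarchy uses $\OO(d^2)$ space, takes $\OO(d^\omega+uSd^{\omega-1})$ time for $u$ updates, and answers a query in $\OO(S\,\nnz(\sa))$ time.
\end{lemma}
\begin{proof}
We buffer the last $d$ updates, and apply the pending ones to level $j+1$ only when level $j$ is restarted.
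There are at most $2^j$ of them.
With $s=2^jS<d$, level $j+1$ has at most $4s$ columns.
Applying the updates, factoring and compressing therefore take $\OO(ds^{\omega-1})$ time.
Per update this is $\sum_{j<h}\OO(dS(2^jS)^{\omega-2})=\OO(Sd^{\omega-1})$.
The initialization time and the space are geometric sums as well.

After every update we store the matrices $\PP,\mb Q$ of level $0$, which have at most $S$ columns each.
If $h\ge1$, they come from its restart.
If $h=0$, they cost $\OO(d^\omega)=\OO(Sd^{\omega-1})$.
\end{proof}

The next lemma describes one compression.
The matrix $\mb F$ in it is needed only in Section~\ref{sec:small}.

\begin{lemma}\label{lem:compress}
Fix a PSD sketch with score $q$, a subspace $U$ of dimension at most $k$, and a matrix $\mb F$ whose rows $\mb f_i^\top$ satisfy $\sum_i\min_{\mb u\in U}q(\mb f_i-\mb u)\le k$, where $k\ge1$.
Let $\hat q$ be the score of a compression to width $s\ge C\eta^{-2}(k+\lambda)$.
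With probability at least $1-e^{-\lambda}$, for all $\y$ and all $\sa\in\mb F^\top\y+U$,
\begin{equation}\label{eq:compress}
q(\sa)-\eta\|\y\|^2\le\hat q(\sa)\le(1+2\eta)q(\sa)+\eta\|\y\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Shifting $\mb f_i$ by an element of $U$ does not change the claim, so we may assume that each minimum is attained at $\mb0$.
Let $U_0=U\cap\mathrm{Ker}\,\mb Q^\top$ and $\Y=\PP^\top\mb F^\top$.
Then $\mb Q^\top\mb F^\top=\mb O$ and $\|\Y\|_F^2\le k$.
By minimality, the columns of $\Y$ are orthogonal to $\PP^\top U_0$.

Write $\sa=\mb F^\top\y+\mb u$.
Almost surely $\mb G_2^\top$ is injective on $\mb Q^\top U$.
Hence both scores are infinite if $\mb u\notin U_0$.
For the other case, let the columns of $\mb V$ be an orthonormal basis of $\PP^\top U_0$, and put
\[
\mb J=\bigl(\mb V\ \ \ \Y(\I+\Y^\top\Y)^{-1/2}\bigr).
\]
Then $\|\mb J\|\le1$ and $\|\mb J\|_F^2\le2k$.
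If $\mb u\in U_0$, then $\PP^\top\sa=\mb J\mb z$ for $\mb z=(\mb V^\top\PP^\top\mb u,\ (\I+\Y^\top\Y)^{1/2}\y)$, and $\|\mb z\|^2=q(\sa)+\|\y\|^2$.
Theorem~\ref{thm:gauss} with accuracy $\eta/2$ gives, for all such $\sa$ at once,
\[
\Bigl|\frac{\hat q(\sa)}{1+\eta}-q(\sa)\Bigr|\le\frac\eta2\bigl(q(\sa)+\|\y\|^2\bigr).
\]
This implies \eqref{eq:compress}.
\end{proof}

Each of our hierarchies receives at most $n$ updates.
Their vectors are rows of a stream of length at most $n$ that is independent of the hierarchy, although the choice of rows and weights may depend on it.
Let $\mathcal E$ be the event that, for every $j$, every restart of level $j$ satisfies
\begin{equation}\label{eq:E}
q\le\hat q\le(1+2\eta)q\quad\text{on the span of any $2^j$ rows of the stream}.
\end{equation}
Condition on the history before a restart, and apply Lemma~\ref{lem:compress} with $\mb F=\mb O$ and $\lambda=\OO(2^jL)$ to each of the at most $n^{2^j}$ spans.
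A union bound shows that $\mathcal E$ holds with high probability, however the updates are chosen.

\begin{lemma}\label{lem:hier}
Let $\X^{(u)}$ be the represented matrix after $u$ updates.
Assume that $\mathcal E$ holds, that $4\eta\rho L\le1$, and that $\mb O\preceq\X^{(u')}\preceq\rho\X^{(u'')}$ whenever $u'\le u''\le u$.
Then the hierarchy has not halted after $u$ updates, and
\[
q_{\X^{(u)}}(\sa_i)\le q_j(\sa_i)\le2q_{\X^{(u)}}(\sa_i)\qquad\text{for all $i$ and $j$}.
\]
\end{lemma}
\begin{proof}
By induction on $u$, the hierarchy has not halted earlier.
Fix $i$.
For $j<h$, let $u_j$ be the largest multiple of $2^j$ not exceeding $u$.
Let $U_j$ be spanned by $\sa_i$ and the vectors of updates $u_j+1,\dots,u$, which are at most $2^j$ rows in all.
Put $u_h=0$ and $U_h=\R^d$.
Then $u_{j+1}\le u_j$ and $U_j\subseteq U_{j+1}$.
The matrix $\mb E_j=2\eta\sum_{l=j}^{h-1}\X^{(u_l)}$ satisfies $\mb O\preceq\mb E_j\preceq\X^{(u')}/2$ for $u_j\le u'\le u$.
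We claim that at each such time $u'$,
\begin{equation}\label{eq:sandwich}
q_{\X^{(u')}}\le q_j\le q_{\X^{(u')}-\mb E_j}\quad\text{on }U_j .
\end{equation}
Evaluated at $\mb0$, this shows that level $j$ is PSD.
Evaluated at $\sa_i$ with $u'=u$, it proves the lemma.

The claim is trivial for $j=h$.
Suppose it holds for $j+1$.
Then level $j+1$ is PSD at time $u_j$, so the restart of level $j$ is defined.
Put $\Y=\X^{(u_j)}-\mb E_{j+1}$.
By \eqref{eq:E}, the new score lies between $q_{\X^{(u_j)}}$ and $q_{\Y/(1+2\eta)}$ on $U_j$.
Since $\mb O\preceq\Y\preceq\X^{(u_j)}$, we have
\[
\Y/(1+2\eta)\succeq\Y-2\eta\X^{(u_j)}=\X^{(u_j)}-\mb E_j .
\]
This gives \eqref{eq:sandwich} at time $u_j$, when all three sketches involved are PSD.
Lemma~\ref{lem:sketch}(ii) extends it to the later times.
\end{proof}

\begin{lemma}\label{lem:filter}
Let $\epsilon\le1/2$, and let $\X_i$ be the matrix of the hierarchy in Algorithm~\ref{alg:filter} after row $i$.
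With high probability the following hold.
\begin{enumerate}
\item[\rm(i)] For all $i$, $\frac12\M_i\preceq\X_i\preceq\frac32\M_i$ and $\tau_i\le\ell_i\le16\tau_i$. There are $\OO(LT)$ updates.
\item[\rm(ii)] The output is a $(1\pm\epsilon)$-spectral approximation at all times.
It has $m=\OO(\epsilon^{-2}LT)$ rows, and its own online leverage scores sum to $\OO(T)$.
\item[\rm(iii)] The running time is $\tO(\nnz(\A)+W)$.
If only the output is needed, it can be reduced to $\OO(\nnz(\A))+\tO\bigl(W+\min\{\nnz(\A),n^\delta\epsilon^{-2}Td\}\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider first a modified process that moves $\ell_i$ to the nearest point of $[\tau_i,16\tau_i]$.
Fix $t$, and let $\xi_i$ indicate that row $i$ is output.
The martingale differences $(\xi_i/p_i-1)\mb v_i\mb v_i^\top$ vanish when $p_i=1$.
By \eqref{eq:iso}, they satisfy Theorem~\ref{thm:freedman} with $R=\sigma^2=\epsilon^2/(CL)$.
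The same holds for $p_i'$, with $1/2$ in place of $\epsilon$.
A union bound over $t$ gives both spectral statements, and \eqref{eq:count} gives both counts.

All weights are positive, so on $\mathcal E$ we may apply Lemma~\ref{lem:hier} with $\rho=1$.
The answer to the $i$-th query then lies between $\frac23$ and $4$ times $q_{\M_{i-1}}(\sa_i)$.
By \eqref{eq:tau}, no $\ell_i$ is ever moved.
Thus the modified process and the algorithm coincide with high probability.

Within the output, row $i$ has online leverage score at most $2\tau_i/p_i\le2\tau_i+2\epsilon^2/(CL)$.
Summing over the $m$ output rows gives $\OO(T)$.
This proves (i) and (ii), and Lemma~\ref{lem:cost} gives the first bound in (iii).

For the second bound, compress level $0$ to a large constant width $s=\OO(1/\delta)$, initially and after every update.
Call the resulting score $q_*$.
Given level $0$, $q_*(\sa_i)$ is distributed as $(1+\eta)q_0(\sa_i)\chi_s^2/s$, also when $q_0(\sa_i)=\infty$.
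We have $\mathbb P[\chi_s^2/s<n^{-\delta}]=\OO(n^{-\delta s/2})$, and $\chi_s^2/s=\OO(L)$ with high probability.
Hence $\bar\ell_i=\min(1,2n^\delta q_*(\sa_i))$ satisfies $\ell_i\le\bar\ell_i=\OO(n^\delta L\ell_i)$ for all $i$ with high probability.

We compute $\bar\ell_i$ in $\OO(\nnz(\sa_i))$ time, and discard the row at once if $\zeta_i>C\epsilon^{-2}L\bar\ell_i$.
Since $p_i'\le p_i$, this changes no decision.
By \eqref{eq:count}, only $\tO(n^\delta\epsilon^{-2}T)$ rows survive this test, and each costs $\tO(\nnz(\sa_i))$ to query.
\end{proof}

Sections~\ref{sec:large} and~\ref{sec:small} work on the output of $\mathsf{Filter}$.
In those sections, $\A$ denotes a fixed \emph{thinned stream}: it has $m\le n$ rows, with $m=\OO(\epsilon^{-2}LT)$ and $\sum_{i\le m}\tau_i=\OO(T)$.
The symbols $\sa_i,\M_i,\tau_i$ refer to this stream, while $n,L,T,W$ keep their values.

\section{Optimal-size approximation for large $\epsilon$}\label{sec:large}

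\subsection{Algorithm}

Let $\widetilde\M_i$ be the Gram matrix of the output after row $i$.
Its gaps to the two barriers are
\[
\X_i^{\rm L}=\widetilde\M_i-(1-\epsilon)\M_i,\qquad \X_i^{\rm U}=(1+\epsilon)\M_i-\widetilde\M_i .
\]
Algorithm~\ref{alg:barrier} keeps each gap in a hierarchy.

\begin{algorithm}[ht]
\caption{$\mathsf{BarrierSampling}(\A,\epsilon)$}\label{alg:barrier}
\begin{algorithmic}
\STATE Set $k=\lceil C/\delta\rceil$ and $\rho=4n^\delta$. Create hierarchies for $\X^{\rm L}$ and $\X^{\rm U}$ with $\eta=1/(4\rho L)$.
\FOR{$i=1,\dots,m$}
\STATE Query both hierarchies for $\sa_i$, and let $\tilde q^{\rm L},\tilde q^{\rm U}$ be the answers.
\STATE $p_i\leftarrow\min\bigl(1,16k\epsilon^{-1}(\tilde q^{\rm L}+\tilde q^{\rm U})\bigr)$. Draw $\xi_i\in\{0,1\}$ with mean $p_i$.
\STATE If $\xi_i=1$, output $\sa_i^\top/\sqrt{p_i}$.
\STATE Update $\X^{\rm L}$ and $\X^{\rm U}$ with vector $\sa_i$ and weights $\epsilon+(\xi_i/p_i-1)$ and $\epsilon-(\xi_i/p_i-1)$.
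\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:large}
On a thinned stream, Algorithm~\ref{alg:barrier} with high probability maintains a $(1\pm\epsilon)$-spectral approximation for every prefix and keeps $\OO(\epsilon^{-2}(T+L))$ rows.
It takes $\tO(n^{2\delta}\epsilon^{-2}W)$ time and $\OO(d^2)$ space.
\end{theorem}

\subsection{Analysis}

We analyze a modified process.
In it, an answer that is missing, or is not between one and two times the exact score, is replaced by the exact score.
Let $\X_i$ stand for either gap.
Write $\X_i=\X_{i-1}+x_i\sa_i\sa_i^\top$ and $b_i=q_{\X_{i-1}}(\sa_i)$.
If $p_i=1$, then $x_i=\epsilon$.
If $p_i<1$, then $b_i\le\epsilon p_i/(16k)$.

\begin{lemma}\label{lem:scalar}
Let $\xi\in\{0,1\}$ have mean $p>0$, and let $x=\alpha\pm(\xi/p-1)$ with $\epsilon/2\le\alpha\le\epsilon$ and a fixed sign.
If $0\le z\le\epsilon p/(16k)$, then $|xz|\le1/(8k)$, and $\E(1+xz)^{-l}\le1-\epsilon z/4$ for $l=1,\dots,k$.
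\end{lemma}
\begin{proof}
We have $|x|\le2/p$, $\E x\ge\epsilon/2$ and $\E x^2\le1/p$.
For $|w|\le1/(8l)$, Taylor's theorem gives $(1+w)^{-l}\le1-lw+2l^2w^2$.
So the expectation is at most $1-l\epsilon z/2+2l^2z^2/p\le1-3l\epsilon z/8$.
\end{proof}

When $p_i<1$, the lemma gives $\frac78\X_{i-1}\preceq\X_i\preceq\frac98\X_{i-1}$.
By induction, both gaps are PSD and have the same image as $\M_i$.
The modified process is therefore always a $(1\pm\epsilon)$-spectral approximation.
Since the gaps sum to $2\epsilon\M_i$, we also have $\X_i\preceq2\epsilon\M_i$.
To use the hierarchy, we need a lower bound of a similar form.

\begin{lemma}\label{lem:margin}
With high probability, $\X_t\succeq\frac\epsilon2n^{-\delta}\M_t$ for all $t$.
\end{lemma}
\begin{proof}
Fix $t$.
Restrict to $\im\M_t$, and choose coordinates in which $\M_t=\I$.
For $i\le t$, let
\[
\Y_i=\X_i+\tfrac\epsilon2(\M_t-\M_i).
\]
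These matrices are positive definite, with $\Y_0=\frac\epsilon2\I$ and $\Y_t=\X_t$.
Also $\Y_i=\Y_{i-1}+x\sa_i\sa_i^\top$ for $x=x_i-\epsilon/2$.
Put $\mb w=\Y_{i-1}^{-1/2}\sa_i$ and $z=\|\mb w\|^2$, and note that $z\le b_i$.

The Lieb--Thirring inequality~\cite{LT76} states that $\tr(\B\HH\B)^k\le\tr(\B^{2k}\HH^k)$ for PSD matrices $\B,\HH$.
It gives
\[
\tr\Y_i^{-k}\le\tr\bigl(\Y_{i-1}^{-k}(\I+x\mb w\mb w^\top)^{-k}\bigr)
=\tr\Y_{i-1}^{-k}+\bigl((1+xz)^{-k}-1\bigr)\frac{\mb w^\top\Y_{i-1}^{-k}\mb w}z .
\]
The last term is negative if $p_i=1$.
Otherwise its conditional mean is nonpositive by Lemma~\ref{lem:scalar}.
Hence $\E\tr\X_t^{-k}\le d(2/\epsilon)^k$.
By Markov's inequality, the claim fails at time $t$ with probability at most $dn^{-\delta k}\le n^{1-C}$.
\end{proof}

\begin{lemma}\label{lem:size}
With high probability, $\sum_i\min(1,\epsilon b_i)=\OO(T+L)$.
\end{lemma}
\begin{proof}
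Let $\Det$ denote the product of the nonzero eigenvalues, and put $\Delta_i=\Det(2\epsilon\M_i)/\Det\X_i$.
Then $\Delta_0=1$ and $\Delta_i\ge1$.
We show that
\begin{equation}\label{eq:det}
\E_{i-1}[\Delta_i/\Delta_{i-1}]\le\exp\bigl(2\tau_i-\tfrac14\min(1,\epsilon b_i)\bigr).
\end{equation}

Suppose first that $\sa_i$ has a nonzero component $\sa^\perp$ orthogonal to $\im\M_{i-1}$.
Then $\tau_i=p_i=1$.
Adding $w\sa_i\sa_i^\top$ multiplies either pseudo-determinant by $w\|\sa^\perp\|^2$, so the ratio is $2\le e^{3/4}$.

Otherwise put $q=q_{\M_{i-1}}(\sa_i)$, which is at most $2\epsilon b_i$.
By the matrix determinant lemma on $\im\M_{i-1}$, the ratio is $(1+q)/(1+x_ib_i)$.
If $\tau_i>1/2$, then $q>1$, which forces $p_i=1$.
The ratio is then $(1+q)/(1+\epsilon b_i)\le2\le e^{3/4}$.
If $\tau_i\le1/2$, then $1+q=(1-\tau_i)^{-1}\le e^{2\tau_i}$.
In this case
\[
\E_{i-1}(1+x_ib_i)^{-1}\le\exp\bigl(-\tfrac14\min(1,\epsilon b_i)\bigr),
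\]
directly if $p_i=1$, and by Lemma~\ref{lem:scalar} if $p_i<1$.
This proves \eqref{eq:det}.

Thus $\Delta_t\exp\sum_{i\le t}(\frac14\min(1,\epsilon b_i)-2\tau_i)$ is a supermartingale starting at $1$.
Since $\Delta_m\ge1$, Markov's inequality bounds the sum in the lemma by $8\sum\tau_i+4\lambda$ with probability at least $1-e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
In the modified process, $p_i$ is at most $32k\epsilon^{-2}$ times the sum of $\min(1,\epsilon b_i)$ over the two gaps.
Lemma~\ref{lem:size} and \eqref{eq:count} bound the size.
By Lemma~\ref{lem:margin}, with high probability
\[
\mb O\preceq\X_i\preceq2\epsilon\M_t\preceq\rho\X_t\qquad\text{for all }i\le t .
\]
The event $\mathcal E$ also holds for both hierarchies with high probability.
Lemma~\ref{lem:hier} then shows that no answer is replaced, so the modified process coincides with the algorithm.
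Finally $S=\tO(n^{2\delta})$, and Lemma~\ref{lem:cost} gives the time and space.
\end{proof}

\section{Optimal-size approximation for small $\epsilon$}\label{sec:small}

In this section we remove the factor $\epsilon^{-2}$ from the running time.

\begin{theorem}\label{thm:small}
Let $\epsilon\le L^{-20}$.
On a thinned stream, Algorithm~\ref{alg:feedback} below with high probability maintains a $(1\pm6\epsilon)$-spectral approximation for every prefix, keeps $\OO(\epsilon^{-2}T)$ rows, and takes $\tO(\nnz(\A)+W)$ time.
It uses $\OO(d^2)+\tO(d)$ space.
\end{theorem}

We set
\[
\beta=L^{-6},\qquad \nu=\beta^2/(2L^4),\qquad k=L^{34}.
\]
Alongside the algorithm we run $\mathsf{Filter}(\A,1/2)$, and use only its updates and its estimates $\ell_i$.
We condition on a run that satisfies Lemma~\ref{lem:filter}, so these are fixed from now on.
We raise each $\ell_i$ to at least $\epsilon^2/L$.
Since $m=\OO(\epsilon^{-2}LT)$,
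\begin{equation}\label{eq:ell}
\max(\tau_i,\epsilon^2/L)\le\ell_i\le1,\qquad \sum_i\ell_i=\OO(T).
\end{equation}
Let $\bPi_t=\A_t\M_t^+\A_t^\top$, whose entries are $\mb v_i^\top\mb v_j$.

\subsection{An online linear map}

The corrections should respond to the part of the noise that lies in the image of $\bPi_t$.
We do not apply $\bPi_t$ itself.
A triangular matrix whose symmetric part nearly dominates it is enough.

\begin{lemma}\label{lem:N}
With high probability, a hierarchy defines a lower triangular matrix $\N\in\R^{m\times m}$ with the following properties.
\begin{enumerate}
\item[\rm(i)] Every leading $t\times t$ block $\N_t$ satisfies $\N_t+\N_t^\top\succeq\frac12\bPi_t-\nu\I$.
\item[\rm(ii)] The $i$-th row of $\N$ has norm at most $8L\sqrt{\ell_i}$.
\item[\rm(iii)] If each row $\sa_i$ comes with a \emph{label} $y_i\in\R$, then $(\N\y)_i$ can be computed when row $i$ arrives.
The hierarchy does not depend on the labels, and takes $\tO(W)$ time and $\OO(d^2)$ space.
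Each label sequence costs a further $\tO(\nnz(\A)+Td)$ time and $\tO(d)$ space.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a fresh hierarchy with $\eta=\nu/L$.
When row $i$ arrives, we first pass on the update that $\mathsf{Filter}$ makes for it, if any.
If there is none, and $\ell_i$ plus the estimates of the rows labelled since the last update exceeds $1$, we make an update of weight zero.
We then carry out the restarts, and finally enter the label $y_i$.

There are at most $2\sum\ell_i$ updates of weight zero, hence $\OO(LT)$ updates in all.
The rows labelled between consecutive updates have total estimate at most $1$.
We assume $\mathcal E$.
By Lemma~\ref{lem:hier} with $\rho=1$, when $y_i$ is entered,
\begin{equation}\label{eq:finite}
q_j(\sa_i)\le2q_{\X_i}(\sa_i)\le4\ell_i\qquad\text{for all }j .
\end{equation}

A \emph{window} of level $j<h$ begins after a round of restarts that includes level $j$, and ends just before the next such round.
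It contains at most $2^j$ updates, and its labelled rows have total estimate at most $2^j$.
Level $j+1$ is not restarted inside it.
Let $U$ be the span of its update vectors, and let $\mb F$ consist of its labelled rows.
Both are fixed in advance.

Let $q$ and $\hat q$ be the scores of levels $j+1$ and $j$ at the start of the window.
On $\mathcal E$, Lemma~\ref{lem:sketch}(i) and \eqref{eq:finite} show that the hypothesis of Lemma~\ref{lem:compress} holds with $4\cdot2^j$ in place of $k$.
Whether that hypothesis holds is determined before the compression is drawn.
A union bound therefore shows that, with high probability, \eqref{eq:compress} holds for every window.
We assume this too.

\smallskip\noindent\emph{Definition of $\N$.}
Let $(\Z_j,\HH_j)$ be level $j$, and let $\HH_j^0$ be its matrix just after its last restart.
Let $\mb s_j=\sum y_i\sa_i$ be the sum over the labels entered since then.
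Let $\B_j$ have a row $\sqrt w\,\mb b^\top$ for each update since then.
We attach to level $j$ the concave function
\begin{equation}\label{eq:obj}
\bph\mapsto V_j^0-\bph^\top\HH_j^0\bph+2\mb s_j^\top\bth-\|\B_j\bth\|^2,\qquad\text{where }\bth=\bth_j^0+\Z_j\bph .
\end{equation}
Its quadratic part is $-\bph^\top\HH_j\bph$, and $\Z_j^\top\mb s_j\in\im\HH_j$ by \eqref{eq:finite}.
So it has a maximum $V_j$.
By Lemma~\ref{lem:sketch}(iii), with $\PP_j$ the matrix $\PP$ of the current sketch, the maximum is attained at
\begin{equation}\label{eq:theta}
\bth_j=\bth_j^0+\PP_j\PP_j^\top\mb e_j,\qquad \mb e_j=\mb s_j-\B_j^\top\B_j\bth_j^0 .
\end{equation}
At level $h$, we take $V_h^0$, $\bth_h^0$ and $\HH_h^0$ to be zero.
A restart of level $j$ sets $V_j^0=V_{j+1}$ and $\bth_j^0=\bth_{j+1}$.
Define $(\N\y)_i=\sa_i^\top\bth_0$, evaluated just after $y_i$ is entered.
This is linear in $y_1,\dots,y_i$.

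\smallskip\noindent\textbf{(i)}
Consider a moment in a window of level $j$, and let $\y'$ be the labels entered in the window so far.
We claim that
\begin{equation}\label{eq:dual}
V_j=V_j^0+\min_\x\bigl\{\hat q(\mb s_j-\B_j^\top\x)+2(\mb s_j-\B_j^\top\x)^\top\bth_j^0+\|\x\|^2\bigr\}.
\end{equation}
Indeed, replace $-\|\B_j\bth\|^2$ in \eqref{eq:obj} by its upper bound $\|\x\|^2-2\x^\top\B_j\bth$.
Maximizing over $\bph$ then gives $V_j^0$ plus the expression in braces.
For $\x=\B_j\bth_j$, the two concave functions have the same value and gradient at the maximizer, so equality holds.

Now center the function of level $j+1$ at its maximizer from the start of the window.
It takes the form \eqref{eq:obj}, with its own sketch but with the same $V_j^0,\bth_j^0,\mb s_j,\B_j$.
Hence $V_{j+1}$ is given by \eqref{eq:dual} with $q$ in place of $\hat q$.
By \eqref{eq:compress}, $V_j\ge V_{j+1}-\eta\|\y'\|^2$.
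At the start of the window, $V_j=V_{j+1}$.

Stop after label $t$, and let $\y\in\R^t$ be the labels.
Let $\Sigma_j$ be the total change of $V_j$ caused by labels and updates, excluding restarts.
Summing over windows gives $\Sigma_j\ge\Sigma_{j+1}-\eta\|\y\|^2$.
At the top,
\[
\Sigma_h=V_h=q_{\X_t}(\A_t^\top\y)\ge\tfrac23\y^\top\bPi_t\y .
\]
At the bottom, an update cannot increase $V_0$.
A label adds $2y_i\sa_i^\top\bth$ to the function.
Evaluating at the new maximizer shows that it increases $V_0$ by at most $2y_i(\N\y)_i$.
Therefore
\[
2\y^\top\N_t\y\ge\Sigma_0\ge\tfrac23\y^\top\bPi_t\y-h\eta\|\y\|^2 ,
\]
and $h\eta\le\nu$.

\smallskip\noindent\textbf{(ii)}
The represented matrix is always at least half the Gram matrix of the labelled rows.
So $q_h(\mb s_j)\le2\|\y\|^2$.
For $j\le l<h$, the labels in $\mb s_j$ lie in the current window of level $l$.
Thus \eqref{eq:compress} and Lemma~\ref{lem:sketch}(i) give $q_l(\mb s_j)\le(1+2\eta)q_{l+1}(\mb s_j)+\eta\|\y\|^2$.
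As $h\eta\le1/4$, we obtain $q_j(\mb s_j)\le4\|\y\|^2$ at all times.

Suppose that $q_j(\sa)\le4\ell_i$ at some moment.
Put $\bm\psi=\mb R_1\mb R_1^\top\Z_j^\top\sa$ and $\sa'=\sa-\B_j^\top\B_j\Z_j\bm\psi$, where $\mb R_1$ belongs to level $j$ at that moment.
By \eqref{eq:theta} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:step}
|\sa^\top\bth_j-\sa'^\top\bth_j^0|=|\sa^\top\PP_j\PP_j^\top\mb s_j|\le4\sqrt{\ell_i}\,\|\y\| .
\end{equation}
Moreover, $\HH_j\bm\psi=\Z_j^\top\sa$, so $\Z_j^\top\sa'=\HH_j^0\bm\psi$.
For $j<h$ this gives
\[
\hat q(\sa')=\bm\psi^\top\HH_j^0\bm\psi\le\bm\psi^\top\HH_j\bm\psi=q_j(\sa)\le4\ell_i .
\]

Start with $j=0$ and $\sa=\sa_i$, just after $y_i$ is entered.
Pass to level $j+1$, the vector $\sa'$, and the start of the window of level $j$, when $\bth_{j+1}=\bth_j^0$.
Repeat this up to level $h$.
At step $j$, the vector $\sa'$ is spanned by $\sa_i$ and the fewer than $2^j$ update vectors between that start and label $i$.
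Hence \eqref{eq:E} gives $q(\sa')\le\hat q(\sa')\le4\ell_i$, as the next step requires.
Since $\bth_h^0=\mb0$, summing \eqref{eq:step} yields $|(\N\y)_i|\le4(h+1)\sqrt{\ell_i}\,\|\y\|$ for all $\y$.

\smallskip\noindent\textbf{(iii)}
Lemma~\ref{lem:cost} bounds the cost of the hierarchy.
For a label sequence we store $\bth_j^0$ and $\mb e_j$ for all $j$, and also $\PP_0^\top\mb e_0$.
The values $V_j$ are not needed.
Entering a label and evaluating $\sa_i^\top\bth_0^0+(\PP_0^\top\sa_i)^\top(\PP_0^\top\mb e_0)$ take $\OO((L+S)\nnz(\sa_i))$ time.
An update takes $\OO((L+S)d)$ time.
A restart of level $j$ evaluates \eqref{eq:theta} at level $j+1$ in $\OO(2^jSd)$ time, which amounts to $\OO(LSd)$ per update over all levels.
Finally, $S=\tO(1)$.
\end{proof}

\subsection{Algorithm}

We now condition on a matrix $\N$ as in Lemma~\ref{lem:N}.
Call row $i$ \emph{light} if $\ell_i<\epsilon^2$.
Algorithm~\ref{alg:feedback} uses $2k$ label sequences.
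For each $l\le k$, one is a sequence $\mb r_l$ of independent uniform signs, drawn as the rows arrive.
The other is $(z_{l,i}y_i)_i$.
The inner sum in $f_i$ is the output of Lemma~\ref{lem:N} for the latter sequence, with its $i$-th label temporarily set to zero.

\begin{algorithm}[ht]
\caption{$\mathsf{FeedbackSampling}(\A,\epsilon)$}\label{alg:feedback}
\begin{algorithmic}
\FOR{$i=1,\dots,m$}
\STATE $z_{l,i}\leftarrow(\N\mb r_l)_i/\sqrt{\ell_i}$ for $l=1,\dots,k$.
\IF{row $i$ is not light}
\STATE Output $\sa_i^\top$ and set $y_i\leftarrow0$.
\ELSE
\STATE $f_i\leftarrow\dfrac1{4\beta^2k}\displaystyle\sum_{l=1}^kz_{l,i}\sum_{j<i}N_{ij}z_{l,j}y_j$.
\STATE $p_i\leftarrow\ell_i/\epsilon^2$ and $c_i\leftarrow-f_i/\sqrt{p_i}$. Draw $\xi_i\in\{0,1\}$ with mean $p_i$.
\STATE If $\xi_i=1$ and $c_i>-1$, output $\sqrt{(1+c_i)/p_i}\;\sa_i^\top$.
\STATE $g_i\leftarrow(\xi_i-p_i)/\sqrt{p_i}$ and $y_i\leftarrow g_i-f_i$.
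\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

For a fixed $t$ and $i\le t$, put $\bm\Phi_i=\mb v_i\mb v_i^\top/\sqrt{\ell_i}$.
By \eqref{eq:iso} and \eqref{eq:ell},
\begin{equation}\label{eq:Phi}
\|\bm\Phi_i\|\le\sqrt{\ell_i},\qquad \sum_{i\le t}\bm\Phi_i^2\preceq\I .
\end{equation}
Let $\K_t$ be the Gram matrix of the $\bm\Phi_i$ under the trace inner product.
Its entries are $(\mb v_i^\top\mb v_j)^2/\sqrt{\ell_i\ell_j}$.
Put $\D_l=\diag(z_{l,1},\dots,z_{l,m})$ and $\overline\N=\frac1k\sum_l\D_l\N\D_l$.
The next lemma shows that this averaging turns the bound by $\bPi_t$ into a bound by $\K_t$.

\begin{lemma}\label{lem:kernel}
With high probability over the signs, the $i$-th row of $\overline\N$ has norm at most $8L^5\sqrt{\ell_i}$ for all $i$, and
\[
\overline\N_t+\overline\N_t^\top\succeq\tfrac\beta4\K_t-2\beta^2\I\qquad\text{for all }t .
\]
\end{lemma}
\begin{proof}
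By Lemma~\ref{lem:N}(ii), $|z_{l,i}|\le8L\sqrt n$ always.
Hoeffding's inequality gives $\mathbb P[|z_{l,i}|>L^2]\le2e^{-L^2/128}$.
So all $\|\D_l\|\le L^2$ with high probability, which proves the first claim.

Fix $t$, and restrict the $\D_l$ to the first $t$ indices.
Let $\bPi'$ have entries $(\bPi_t)_{ij}/\sqrt{\ell_i\ell_j}$.
It is PSD, and its diagonal entries are at most $1$.
Writing $\circ$ for the entrywise product, we have
\[
\E[\D_l\bPi_t\D_l]=\bPi'\circ(\N_t\N_t^\top),\qquad \bPi'\circ\bPi_t=\K_t .
\]
Expanding $(\N_t-\beta\I)(\N_t-\beta\I)^\top\succeq\mb O$ and using Lemma~\ref{lem:N}(i) gives $\N_t\N_t^\top\succeq\frac\beta2\bPi_t-2\beta^2\I$.
By the Schur product theorem,
\[
\E[\D_l\bPi_t\D_l]\succeq\tfrac\beta2\K_t-2\beta^2\I .
\]

Replace $\D_l\bPi_t\D_l$ by zero whenever $\|\D_l\|>L^2$.
This changes its mean by at most $128L^2n^2e^{-L^2/128}\le\beta^2/2$ in norm.
The truncated matrices are independent and lie between $\mb O$ and $L^4\I$.
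Apply Theorem~\ref{thm:freedman} to their centered average, with $R=L^4/k$, $\sigma^2=L^8/k$ and $u=\beta^2/2$.
Except with probability $e^{-\Omega(L^2)}$,
\[
\frac1k\sum_l\D_l\bPi_t\D_l\succeq\tfrac\beta2\K_t-3\beta^2\I .
\]
By Lemma~\ref{lem:N}(i), $\overline\N_t+\overline\N_t^\top$ is at least half of the left side minus $\nu L^4\I$.
Since $\nu L^4=\beta^2/2$, a union bound over $t$ finishes the proof.
\end{proof}

We condition on such signs as well.
From here on, all vectors, matrices and sums are restricted to the light indices.
The only randomness left is in the $g_i$.
They are independent and centered, with variance at most $1$.
Since $p_i\ge1/L$, they also satisfy $|g_i|\le\sqrt L$.

Let $\bm\Gamma$ be the strictly lower triangular part of $\overline\N$.
The algorithm sets $\mb f=\bm\Gamma\y/(4\beta^2)$ and $\y=\mb g-\mb f$.
Hence
\[
\y=\bm\Lambda\mb g,\qquad\text{where }\bm\Lambda=\bigl(\I+\bm\Gamma/(4\beta^2)\bigr)^{-1}.
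\]
By triangularity, the same relation holds for the blocks $\bm\Gamma_t,\bm\Lambda_t$ on the indices up to $t$.

\begin{lemma}\label{lem:loop}
For every $t$, $\|\bm\Lambda_t\|\le2$ and $\bm\Lambda_t^\top\K_t\bm\Lambda_t\preceq16\beta\I$.
\end{lemma}
\begin{proof}
For a light row, $|\overline N_{ii}|\le8L^5\epsilon\le\beta^2$.
So Lemma~\ref{lem:kernel} gives $\bm\Gamma_t+\bm\Gamma_t^\top\succeq\frac\beta4\K_t-4\beta^2\I$.
For any vector $\x$ and $\mb u=\bm\Lambda_t\x$,
\[
\x^\top\mb u=\|\mb u\|^2+\frac{\mb u^\top(\bm\Gamma_t+\bm\Gamma_t^\top)\mb u}{8\beta^2}\ge\frac12\|\mb u\|^2+\frac{\mb u^\top\K_t\mb u}{32\beta}.
\]
This gives $\|\mb u\|\le2\|\x\|$.
Since $\x^\top\mb u-\frac12\|\mb u\|^2\le\frac12\|\x\|^2$, it also gives $\mb u^\top\K_t\mb u\le16\beta\|\x\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
\emph{Spectral approximation.}
The correction $c_i$ is a fixed linear form in the $g_j$ with $j<i$.
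By Lemmas~\ref{lem:kernel} and~\ref{lem:loop}, its coefficient vector has norm at most
\[
\frac\epsilon{\sqrt{\ell_i}}\cdot\frac{8L^5\sqrt{\ell_i}}{4\beta^2}\cdot2=4\epsilon L^{17}\le4L^{-3}.
\]
Hoeffding's inequality gives $|c_i|\le1/L$ for all $i$, except with probability $e^{-\Omega(L^3)}$.
In that case a light row has weight $w_i=\xi_i(1+c_i)/p_i$, so $w_i-1=(y_i+c_ig_i)/\sqrt{p_i}$.
The other rows cause no error.
Thus the error at time $t$ is
\begin{equation}\label{eq:error}
\sum_{i\le t}(w_i-1)\mb v_i\mb v_i^\top=\epsilon\sum_{i\le t}y_i\bm\Phi_i+\epsilon\sum_{i\le t}c_ig_i\bm\Phi_i .
\end{equation}

In the second sum, replace $c_i$ by zero whenever $|c_i|>1/L$.
The terms are martingale differences.
By \eqref{eq:Phi}, Theorem~\ref{thm:freedman} applies with $\sigma^2=L^{-2}$ and $R=\epsilon$.
So this sum has norm at most $1$, except with probability $e^{-\Omega(L^2)}$.

The first sum equals $\sum_{j\le t}g_j\bm\Psi_j$, where $\bm\Psi_j=\sum_{i\le t}\Lambda_{ij}\bm\Phi_i$ is deterministic.
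We check the parameters of Theorem~\ref{thm:sharp}.
For a unit vector $\x$,
\[
\sum_j\|\bm\Psi_j\x\|^2\le\|\bm\Lambda_t\|^2\sum_i\|\bm\Phi_i\x\|^2\le4,
\]
so we may take $\sigma=2$.
The covariance matrix of the entries is at most $\sum_j\mathrm{vec}(\bm\Psi_j)\mathrm{vec}(\bm\Psi_j)^\top$.
This has the same norm as the Gram matrix $\bm\Lambda_t^\top\K_t\bm\Lambda_t$ of the $\bm\Psi_j$.
By Lemma~\ref{lem:loop}, we may take $v=4\sqrt\beta=4L^{-3}$.
The same bound gives $\|\bm\Psi_j\|\le\|\bm\Psi_j\|_F\le4L^{-3}$, so we may take $R=4L^{-5/2}$.

With $\lambda=CL$, Theorem~\ref{thm:sharp} bounds the norm of the first sum by $4+\OO(L^{-1/6})\le5$.
A union bound shows that \eqref{eq:error} has norm at most $6\epsilon$ for every $t$.

\smallskip\noindent\emph{Approximation size.}
Every row is kept with probability at most $\ell_i/\epsilon^2$.
By \eqref{eq:count} and \eqref{eq:ell}, the size is $\OO(\epsilon^{-2}T+L)=\OO(\epsilon^{-2}T)$ with high probability.

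\smallskip\noindent\emph{Running time.}
We run one copy of $\mathsf{Filter}$, one further hierarchy, and $2k=\tO(1)$ label sequences.
Lemmas~\ref{lem:cost}, \ref{lem:filter}(iii) and~\ref{lem:N}(iii) give the time and space.
\end{proof}

\section{Fast optimal-size approximation in the online and random order settings}\label{sec:main}

We return to the original stream.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Put $\epsilon_0=\epsilon/10$, and run $\mathsf{Filter}(\A,\epsilon_0)$.
Pass each output row immediately to a second stage with error parameter $\epsilon_0$ and independent coins.
The second stage is Algorithm~\ref{alg:barrier} if $\epsilon_0>L^{-20}$, and Algorithm~\ref{alg:feedback} otherwise.
The combination is online.

Condition on a run of the first stage that satisfies Lemma~\ref{lem:filter}.
Its output is then a fixed thinned stream, so Theorem~\ref{thm:large} or Theorem~\ref{thm:small} applies.
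The errors multiply to $(1\pm\epsilon_0)(1\pm6\epsilon_0)$, which lies within $1\pm\epsilon$.
This proves (i), (ii) and (iv).

If $\epsilon_0>L^{-20}$, the second stage takes $\tO(n^{2\delta}W)$ time.
Otherwise it takes $\tO(W+\min\{\nnz(\A),md\})$ time.
Together with Lemma~\ref{lem:filter}(iii), the total is
\begin{equation}\label{eq:time}
\OO(\nnz(\A))+\tO\bigl(n^{2\delta}W+\min\{\nnz(\A),\,n^\delta\epsilon^{-2}Td\}\bigr).
\end{equation}
Choose $\delta$ so that $1/(1-3\delta)=1+\gamma$.
Young's inequality gives $n^{3\delta}x\le n+x^{1+\gamma}$ for $x\ge0$.
Also $\tO(n^{2\delta})=\OO(n^{3\delta})$ and $n\le\nnz(\A)$.
The two terms of the minimum now give the two bounds in (iii).
\end{proof}

The final step uses the exchangeability argument behind uniform sampling~\cite{CLM15}.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Reveal the permutation from its last position to its first.
Given the positions after $i$, the matrix $\M_i$ is determined, and $\sa_i$ is uniform among the remaining $i$ rows.
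The conditional mean of $\tau_i$ is therefore $\mathrm{rank}(\M_i)/i\le\min(1,r/i)$.
By \eqref{eq:count}, with high probability
\[
T\le2r\ln(en/r)+\OO(\log n).
\]
The function $r\ln(en/r)$ increases on $[1,n]$, so it is at least $\ln n$.
Hence $T+\log n=\OO(r\log(en/r))$.

Condition on such a permutation and apply Theorem~\ref{thm:online}.
For the time, substitute $T=\tO(d)$ and $W=\tO(d^\omega)$ into \eqref{eq:time}, and use Young's inequality as before.
\end{proof}

\appendix
\section{Properties of Sketches}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
\textbf{(i)}
If $\HH=\mb C^\top\mb C$, then $q_\HH(\mb b)=\min\{\|\mb z\|^2:\mb C^\top\mb z=\mb b\}$, where an empty minimum is $\infty$.
The updates append the rows of $\B\Z$ to $\mb C$.
So the new score is the minimum of $\|\mb z\|^2+\|\x\|^2$ subject to $\mb C^\top\mb z=\Z^\top(\sa-\B^\top\x)$.
Minimizing over $\mb z$ first gives the formula.

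\textbf{(ii)}
Updates commute, so we may apply those of positive weight first.
After rescaling their vectors, the weights are $1$, and (i) preserves the inequality on $U$.
Rescale the negative updates to weight $-1$, and let their vectors be the rows of $\B$.
We have $\|\B\Z\bph\|^2=\sup_\x(2\x^\top\B\Z\bph-\|\x\|^2)$.
Exchanging the two suprema shows that these updates turn a score $q$ into
\[
\sa\mapsto\sup_\x\{q(\sa+\B^\top\x)-\|\x\|^2\}.
\]
For $\sa\in U$, this is again monotone in the restriction of $q$ to $U$.

\textbf{(iii)}
For $s=1$, a zero test and a square root suffice.
Otherwise split the indices into two halves, and recursively bring the leading block to the form $\diag(\I,\mb O)$ by a congruence.
In a PSD matrix, a row or column with zero diagonal entry vanishes.
Block elimination with the identity part therefore clears the off-diagonal blocks.
Recurse on the remaining block, which is PSD, and permute the columns.
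Two half-size calls and $\OO(1)$ matrix products take $\OO(s^\omega)$ time and $\OO(s^2)$ space.

The formula for $q$ follows by substituting $\x=\mb R\x'$ in the definition of $q_\HH$.
Finally, $\HH=\mb R^{-\top}\diag(\I,\mb O)\mb R^{-1}$ and $\mb R_1\mb R_1^\top=\mb R\diag(\I,\mb O)\mb R^\top$.
Hence $\HH\mb R_1\mb R_1^\top\HH=\HH$.
\end{proof}

\end{document}
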